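\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\suu}{\textsf{SUU}}
\newcommand{\run}{\textsc{Run}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Online Multiprocessor Scheduling under Uncertainty\\ from One Sample per Job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A workflow is often run many times, with the same dependencies but different data. We study a corresponding online version of multiprocessor scheduling under uncertainty. There are $n$ jobs, $m$ machines, and an arbitrary dag of dependencies that is known in advance. The \emph{type} of job $j$ consists of its success probability $p_{ij}$ on each machine $i$ and the number $r_j\ge1$ of successes that it needs. The probabilities are revealed when the job becomes eligible, and $r_j$ stays hidden. The types are drawn independently from arbitrary unknown distributions, and the scheduler holds one sample from each.

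We give a randomized preemptive schedule, computable in amortized polynomial time per step, whose expected makespan is $O(\log^{18}(n+m))$ times that of the best adaptive schedule that is told all the types in advance. If the sample or the independence is taken away, every online schedule loses a factor $n^{\Omega(1)}$ on some instance. The main tool is an allocation theorem for arbitrary monotone norms: from one sample, independent convex requests can be served separately, at an expected cost within a log-squared factor of the offline optimum.
\end{abstract}

\section{Introduction}

Consider a computation that is submitted to a grid every night. Its jobs and their dependencies never change, but its input does. A job that was trivial yesterday may be enormous today, and may be best suited to different machines. The machines are also unreliable, so an urgent job may deserve several of them at once. The operator has no model of any of this, only a record of the previous night. A manager who repeats a project for a new client is in the same position.

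Malewicz~\cite{Mal} modeled the unreliability by a probability $p_{ij}$ that one step of machine $i$ completes job $j$. Lin and Rajaraman~\cite{LR} named the problem of minimizing the expected makespan in this model \emph{multiprocessor scheduling under uncertainty} (\suu). They gave polylogarithmic approximations when the probabilities are known and the dependencies form a forest. They closed by asking about more general dependencies and about online versions.

We take up the two questions together. The dag is arbitrary and known. The probabilities of a job are learned only when its predecessors are complete, and the job has a hidden size. These data are random and independent across jobs, but their distributions are unknown and may have heavy tails. The methods for \suu\ rely on the fact that $O(\log n)$ repetitions of a plan finish every job. That fails here, since a rare job may be far larger than anything in the record, and a scarce machine must be available wherever in the dag this happens. We show that one record is nevertheless enough to compete with a scheduler that knows all of today's data.

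\subsection{Our results}

The model is defined in \S\ref{sec:model}. The benchmark $\opt$ is the least expected makespan of an adaptive schedule that knows the probabilities and sizes of all jobs from the start.

\begin{itemize}
\item For every known dag and all independent type distributions, one sample per job yields a randomized online preemptive schedule with expected makespan $O(\log^{18}(n+m))\cdot\E[\opt]$ (Theorem~\ref{thm:main}). The same holds for classical unrelated machines, with deterministic speeds, processing times of at least one step, preemption at integer times, and one machine per job at a time.
\item With no sample, or with correlated types, the ratio is $n^{\Omega(1)}$. This holds even for unit sizes and series-parallel dags (Theorem~\ref{thm:lower}).
\end{itemize}

The proof passes through a norm on allocations of machine time, the \emph{interval norm}, which extends congestion and dilation to arbitrary dags. It has two components.

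\begin{itemize}
\item Suppose that $n$ independent random convex sets in $\mathbb R^d_{\ge0}$ each require the choice of a point, and the cost is any monotone norm of the $n$ points. Given one sample of each set, every point can be chosen without seeing the other actual sets, at $O(\log^2(2nd))$ times the expected offline cost (Theorem~\ref{thm:sample}). The bound does not depend on the number of facets of the norm, which for the interval norm can be exponential.
\item Suppose that the dag is known, and that the machines to be used by each job are fixed independently of the execution. A randomized schedule that knows nothing about the sizes has expected makespan $O(\log^{14}(n+m))$ times the interval norm of the work that turns out to be needed (Theorem~\ref{thm:script}).
\end{itemize}

We have not optimized the exponents.

\subsection{Related work}

Crutchfield, Dzunic, Fineman, Karger and Scott~\cite{CDFKS} improved the ratios of~\cite{LR} to $O(\log\log\min\{m,n\})$ for independent jobs. They lose a further factor $\log(n+m)$ for chains and another $\log n$ for forests. They also introduced the view of \suu\ as a problem with hidden, exponentially distributed sizes. Both papers assume known probabilities, and both reach forests through the decomposition of Kumar, Marathe, Parthasarathy and Srinivasan~\cite{KMPS}.

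Our model contains \suu\ on arbitrary dags, by taking point distributions and unit sizes. It therefore contains unit-length unique-machine precedence scheduling, which Davies et al.~\cite{DKRSTZ} conjectured to be NP-hard to approximate within $n^{\varepsilon}$. By Theorem~\ref{thm:main}, that conjecture would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. On the other hand, the reduction of Guruswami, Ren and Tang~\cite{GRT} shows that some power of $\log n$ is unavoidable, unless NP has randomized quasi-polynomial algorithms.

For general size distributions on unrelated machines, Gupta, Kumar, Nagarajan and Shen~\cite{GKNS} approximate the best fixed assignment, with known distributions and no dependencies. Non-clairvoyant scheduling with dependencies is studied on identical machines in~\cite{GGKS}. On related machines it has a lower bound of $\Omega(\log m/\log\log m)$~\cite{GKS}. The closest relatives of Theorem~\ref{thm:sample} that we know are oblivious routing for independent demands~\cite{HKLR}, where the objective has polynomially many facets, and online allocation for norms with a supermodularity property~\cite{KMS}.

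Several of our tools are borrowed. Exchanging a sample with the true value by a coin flip is standard for single-sample prophet inequalities~\cite{AKW,RWW}. Solving the offline problem on a sample plus one new request appears in~\cite{KRTV}. Our analysis of that rule adapts the idea behind Pisier's logarithmic bound on the $K$-convexity constant (see~\cite{Pis}). In \S\ref{sec:script} we use random delays~\cite{LMR,SSW}, random ball carving~\cite{LS,Bar}, and exponentially staggered starts~\cite{MPX}. Counting ancestors and descendants to measure progress is familiar from parallel reachability~\cite{Fin}.

\section{Schedules, clocks, and samples}

In this section we define the problem (\S\ref{sec:model}), derive a lower bound on the makespan (\S\ref{sec:norm}), and prove the allocation theorem (\S\ref{sec:sample}).

\subsection{Schedules}\label{sec:model}

We are given a set $J$ of $n$ jobs, a set $M=\{1,\dots,m\}$ of machines, and the strict partial order $\prec$ on $J$ defined by a dag. Each job also has a known limit $c_j\in\{1,\dots,m\}$. An incomplete job is \emph{eligible} when all its predecessors are complete. In every step each machine idles or works on one eligible job, and at most $c_j$ machines work on job $j$.

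\begin{definition}
The \textbf{type} of job $j$ is a pair $\theta_j=(p_j,r_j)$, where $p_j=(p_{ij})_{i\in M}$ is a nonzero vector in $[0,1]^M$ and $r_j\ge1$. One step of machine $i$ on job $j$ is a \textbf{trial}. It yields an amount of progress in $[0,1]$ with mean $p_{ij}$, independently of all other trials. The job is complete when its total progress reaches $r_j$.
\end{definition}

Progress in $\{0,1\}$ with $r_j=1$ and $c_j=m$ gives \suu. Deterministic progress with $c_j=1$ gives unrelated machines with processing times $r_j/p_{ij}$. We write $\opt(\theta)$ for the infimum of the expected makespan over adaptive schedules that know $\theta=(\theta_j)_{j\in J}$.

\begin{definition}
An \textbf{online schedule} knows the dag, learns $p_j$ when $j$ becomes eligible, and observes which jobs are complete after each step. It has \textbf{one sample} if it is also given, at the start, an independent copy $\theta'$ of the random vector $\theta$.
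\end{definition}

Throughout, $L=\lceil c_0\ln(n+m)\rceil$ for a large absolute constant $c_0$. An event holds \emph{with high probability} if it fails with probability at most $(n+m)^{O(1)}e^{-L}$, where the exponent does not depend on $c_0$. We use Chernoff bounds in the following form, which comes from Markov's inequality applied to $e^{\pm Y/W}$.

\begin{proposition}\label{pro:chernoff}
Let $Y$ be a sum of independent variables in $[0,W]$, with $\E Y=\mu$. Each of the events $Y>2\mu+WL$ and $Y<\mu/2-WL$ has probability at most $e^{-L}$. The first bound also holds without independence, if the means of the terms conditioned on the earlier terms always sum to at most $\mu$.
\end{proposition}

\subsection{Clocks and the interval norm}\label{sec:norm}

An \emph{allocation} is a nonnegative matrix $x$ with a column $x_j=(x_{0j},x_{1j},\dots,x_{mj})$ for each job. The entry $x_{0j}$ stands for the number of steps in which $j$ is worked on, and $x_{ij}$ for its number of trials on machine $i$. Add a least element $\bot$ and a greatest element $\top$ to the order, both with zero columns.

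\begin{definition}
A \textbf{clock} for $x$ is a vector $C$ indexed by $J\cup\{\bot,\top\}$ such that $C_\bot=0$ and
\[
C_v-C_u\ge x_{0v},\qquad C_v-C_u\ge\sum_{u\prec w\preceq v}x_{iw}\qquad\text{for all }u\prec v\text{ and }i\in M.
\]
The \textbf{interval norm} $\|x\|$ is the least value of $C_\top$ over all clocks.
\end{definition}

Thus $\|x\|$ is the length of a longest path from $\bot$ to $\top$, where the length of $(u,v)$ is the largest of the right-hand sides above. This is a maximum of sums of distinct entries of $x$. Applied to absolute values it defines a norm, which is \emph{monotone}: $|x|\le|y|$ entrywise implies $\|x\|\le\|y\|$. An allocation with a single nonzero column has norm equal to its largest entry.

Following the notion of mass in~\cite{LR}, let $K_j(p,\rho)$ be the set of columns $(x_0,\dots,x_m)$ with
\[
\sum_{i\in M}p_ix_i\ge\rho,\qquad x_0\ge1,\qquad 0\le x_i\le x_0\ \ (i\in M),\qquad \sum_{i\in M}x_i\le c_jx_0 .
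\]
Minimizing $\|x\|$ with each column in a set of this form is a linear program of polynomial size. Write $p_j^*=\max_ip_{ij}$.

\begin{lemma}\label{lem:lp}
For every $\theta$ there is an allocation $x$ with $x_j\in K_j(p_j,r_j)$ for all $j$ and $\|x\|\le\opt(\theta)$. In particular, $r_j/p_j^*\le m\cdot\opt(\theta)$.
\end{lemma}

\begin{proof}
Take any schedule with finite expected makespan, and let $X$ be the allocation that records its execution. The jobs $w$ with $u\prec w\preceq v$ are worked on only after $u$ completes and no later than $v$ does. So the completion times form a clock for $X$, with $C_\top$ equal to the makespan. By convexity, $\|\E X\|$ is at most the expected makespan.

Each trial is chosen before its outcome is seen. Hence $\sum_ip_{ij}\E X_{ij}$ is the expected total progress of $j$, which is at least $r_j$. The other constraints hold for $X$, and so for $\E X$. The minimum of the linear program is therefore at most $\opt(\theta)$. The last assertion follows because every entry of $x$ is at most $\|x\|$.
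\end{proof}

\subsection{Allocation from one sample}\label{sec:sample}

In this subsection, $\|\cdot\|$ is \emph{any} monotone norm on $d\times n$ matrices. A \emph{request} is a nonempty closed convex subset of $\mathbb R_{\ge0}^d$. For a tuple $K=(K_1,\dots,K_n)$ of requests, let
\[
f(K)=\min\{\|x\|: x_j\in K_j\text{ for all }j\},
\]
and fix any measurable rule for selecting a minimizer.

\medskip\noindent
\textbf{Algorithm} \textsc{Insert}.\quad \textbf{Input:} a tuple $K'$, an index $j$, and a request $K_j$.
\begin{enumerate}
\item Put $K_j$ in position $j$. In every other position $l$, independently, put $K'_l$ or $\{0\}$ with probability $1/2$ each.
\item Take column $j$ of the minimizer for this tuple.
\item Output the expectation $\hat x_j$ of this column over the choices in Step 1.
\end{enumerate}
By convexity, $\hat x_j\in K_j$. The columns $\hat x_1,\dots,\hat x_n$ come from different optimization problems, and no column sees the other actual requests. The next theorem says that they still fit together.

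\begin{theorem}\label{thm:sample}
Let $K_1,\dots,K_n$ be independent random requests, and let $K'$ be an independent copy of $K$. For every monotone norm,
\[
\E\|\hat x\|\le O(\log^2(2nd))\cdot\E f(K).
\]
The bound remains true if Step 3 outputs the average of $(nd)^2$ independent draws.
\end{theorem}

\begin{proof}
Rescale the coordinates so that every matrix with a single nonzero entry, equal to $1$, has norm $1$. Then the norm of a matrix lies between its largest absolute entry and the sum of its absolute entries.

Draw two independent copies $K^{+1},K^{-1}$ of $K$ and uniform signs $\sigma\in\{\pm1\}^n$. Setting $K'_j=K_j^{\sigma_j}$ and $K_j=K_j^{-\sigma_j}$ gives the correct joint law, by independence across $j$. Fix the two copies and put $F=f(K^{+1})+f(K^{-1})$. It suffices to show that $\E_\sigma\|\hat x\|=O(\log^2(2nd))F$.

Let $K_j^0=\{0\}$. For $\eta\in\{-1,0,1\}^n$, let $x(\eta)$ be the minimizer for the tuple $(K_j^{\eta_j})_j$. Monotonicity and the triangle inequality give $\|x(\eta)\|\le F$. For each $\sigma$, choose a matrix $z(\sigma)$ with $\langle z(\sigma),\hat x\rangle=\|\hat x\|$ and $\langle z(\sigma),x\rangle\le\|x\|$ for all $x$. By monotonicity we may replace its entries by their absolute values, so they lie in $[0,1]$.

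For $\rho\in[-1,1]$, draw the $\eta_j$ independently given $\sigma$, with
\[
\Pr(\eta_j=0)=\frac12,\qquad\Pr(\eta_j=\sigma_j)=\frac{1+\rho}4,\qquad\Pr(\eta_j=-\sigma_j)=\frac{1-\rho}4 .
\]
Define the polynomial
\[
G(\rho)=\E\sum_j\mathbf 1[\eta_j=-\sigma_j]\,\langle z_j(\sigma),x_j(\eta)\rangle=\sum_tg_t\rho^t .
\]
We establish three properties of $G$.

First, $0\le G(\rho)\le F$ on $[-1,1]$, since the sum lies between $0$ and $\langle z(\sigma),x(\eta)\rangle$.

Second, the $j$th term of $G(\rho)$ equals $(1-\rho)/4$ times the expectation of $\langle z_j(\sigma),x_j(\eta)\rangle$ with $\eta_j$ set to $-\sigma_j$. At $\rho=1$ the other coordinates of $\eta$ are distributed as in Step 1, so this expectation is $\E_\sigma\langle z_j(\sigma),\hat x_j\rangle$. Hence
\[
\E_\sigma\|\hat x\|=-4G'(1).
\]

Third, the coefficients decay geometrically. At $\rho=0$ the vectors $\sigma$ and $\eta$ are independent; write $\E_0$ for this law. The law at $\rho$ has density
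\[
\prod_j(1+\rho\sigma_j\eta_j)=\sum_{A\subseteq\{1,\dots,n\}}\rho^{|A|}\sigma_A\eta_A
\]
with respect to it, where $\sigma_A=\prod_{j\in A}\sigma_j$ and $\eta_A=\prod_{j\in A}\eta_j$. The sum in the definition of $G$ consists of $2nd$ products $\phi(\sigma)\xi(\eta)$, one for each entry $(i,j)$ and each sign $e$:
\[
\phi=z_{ij}(\sigma)\mathbf 1[\sigma_j=-e]\in[0,1],\qquad\xi=x_{ij}(\eta)\mathbf 1[\eta_j=e]\in[0,F].
\]
Such a product contributes $\sum_{|A|=t}\E_0[\phi\sigma_A]\,\E_0[\xi\eta_A]$ to $g_t$. Under $\E_0$, both $\{\sigma_A\}$ and $\{2^{|A|/2}\eta_A\}$ are orthonormal families. By the inequalities of Cauchy--Schwarz and Bessel, the contribution has absolute value at most $2^{-t/2}F$. Thus $|g_t|\le2nd\cdot2^{-t/2}F$.

Choose $D=O(\log(2nd))$ so that $\sum_{t>D}t|g_t|\le F$. The truncation of $G$ to degree $D$ is bounded by $2F$ on $[-1,1]$. The Markov brothers' inequality (see~\cite{BE}) states that a real polynomial of degree at most $D$ that is bounded by $B$ on $[-1,1]$ has derivative bounded by $D^2B$ there. So $|G'(1)|\le(2D^2+1)F$, as required.

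Finally, every entry drawn in Step 2 lies in $[0,F]$. An average of $(nd)^2$ draws has expected error at most $F/(nd)$ in each entry, and so at most $F$ in norm.
\end{proof}

\section{Jobs with prescribed machines}\label{sec:script}

In this section the machines that each job will use are already decided, and only the timing is left.

\begin{definition}
A \textbf{team} for job $j$ is a set of at most $c_j$ machines, standing for one trial on each. A \textbf{script} for $j$ is an infinite sequence of teams.
\end{definition}

Fix a script for each job, together with the outcome of every trial in it. Suppose that the progress of $j$ first reaches $r_j$ with team number $n_j<\infty$. The \emph{usage} of a list of teams is the column that counts the teams and the occurrences of each machine. Let $y$ be the allocation in which $y_j$ is the usage of the first $n_j$ teams of $j$. The scheduler sees a script when its job becomes eligible, and it does not know $n_j$. Our aim is a makespan close to $\|y\|$.

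We reduce to polynomially many unit operations (\S\ref{sec:ops}). We then build a \emph{pseudo-schedule}, in which a machine may be overloaded in a step (\S\ref{sec:run} and \S\ref{sec:analysis}). Random delays remove the overload (\S\ref{sec:delay}).

\subsection{Operations}\label{sec:ops}

The schedule works in phases, with guesses $T_0=1,2,4,\dots$ for $\|y\|$. In a phase, let $g=\lceil T_0/n\rceil$ and $T=\lceil4T_0/g\rceil$, so that $T\le4n$ and $gT\le5T_0$. Replace each job $j$ by a chain of \emph{operations} $(j,1)\prec\dots\prec(j,T)$. Operations of different jobs inherit the order of their jobs. There are $\nu=nT\le4n^2$ operations.

Operation $(j,h)$ consists of the $h$th group of $g$ teams in the part of the script not used by earlier phases. It is \emph{void} if the teams before it already complete $j$, and \emph{real} otherwise. A void operation has no load. The load of a real operation on machine $i$ is its number of trials on $i$ divided by $g$, which lies in $[0,1]$. Loads add over sets, and \emph{the load} of a set is its largest load on any machine. Once the predecessors of an operation are finished, we know whether it is real and what its loads are. If a job is incomplete after all $T$ of its operations, we abandon the phase.

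Write $[u,v]=\{w:u\preceq w\preceq v\}$.

\begin{lemma}\label{lem:clock}
If $T_0\ge\|y\|$, then the set of all operations has load at most $T$, no job needs more than $T$ operations, and there is a function $C$ from operations to $[0,T]$ such that:
\begin{enumerate}
\item[(i)] if $u\prec v$ then $C(u)\le C(v)$, and $C(u)+1\le C(v)$ when $v$ is real;
\item[(ii)] if $u\preceq v$ then $[u,v]$ has load at most $C(v)-C(u)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the teams that each job still needs to a whole number of groups, and let $\bar y$ be their usage divided by $g$. Then $g\|\bar y\|\le\|y\|+n(g-1)\le2T_0$, so $\|\bar y\|\le T/2$. This gives the first two assertions.

Let $(C_j)$ be an optimal clock for $\bar y$. Job $j$ has $\bar y_{0j}$ real operations, and we set
\[
C(j,h)=2C_j-\max\{\bar y_{0j}-h,0\}.
\]
Both properties are immediate within a job. Let $u$ belong to $j'$ and $v$ to $j$, with $j'\prec j$. Since $C_j-C_{j'}\ge\bar y_{0j}$, we have $C(v)\ge C_j+C_{j'}$, and the inequality has slack at least $1$ if $v$ is real. As $C(u)\le2C_{j'}$, this proves (i). The operations of $j'$ in $[u,v]$ have load at most $1+2C_{j'}-C(u)$. The others have load at most $C_j-C_{j'}\le C(v)-2C_{j'}$. This proves (ii).
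\end{proof}

The function $C$ is used only in the analysis. Until the proof of Theorem~\ref{thm:script}, we analyze a phase with $T_0\ge\|y\|$.

\subsection{A recursive pseudo-schedule}\label{sec:run}

Let $b=L^5$ and $b'=b+4L^4$. If $T<L^2$, put $k=0$ and $H_0=T+1$. Otherwise choose $k$ with $L^2b^k\le T<L^2b^{k+1}$, and put $H_0=L^2(\lfloor T/(L^2b^k)\rfloor+1)$. Define
\[
H_s=b^sH_0,\qquad \Lambda_s=4H_{s+1},\qquad R_s=H_{s-1}/L^2\quad(1\le s\le k).
\]
Then $H_0\le bL^2$ and $T<H_k\le2T$, and each $R_s$ is an integer. Both $k$ and $\ln\nu$ are at most $L/100$.

A call $\run(s,X)$ has \emph{level} $s$. Its argument $X$ is a set of unfinished operations that contains all unfinished predecessors of its members. The call is allotted $\ell_s$ steps, where
\[
\ell_0=H_0,\qquad\ell_s=b'\bigl(\ell_{s-1}+(L+2)R_s\bigr).
\]
By induction, $H_s\le\ell_s\le(1+4/L)^s(1+2/L)^sH_s\le2H_s$. The load of a call is the load of the operations executed by it and by all calls below it. The call is \emph{heavy} if this load ever exceeds $\Lambda_s$. The phase consists of one call of level $k$ on all operations.

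Say that $v\in X$ is \emph{near} if $C(v)-C(u)<H_s$ for all $u\in X$ with $u\preceq v$. The purpose of the call is to finish its near operations. It cannot recognize them, but it can rule some operations out. It declares $v\in X$ \emph{dead} once, for some $u\in X$, the operations in $[u,v]$ that it has executed have load more than $2H_s$. Otherwise $v$ is \emph{alive}. These notions are local to the call. Predecessors in $X$ of an alive operation are alive, and by Lemma~\ref{lem:clock}(ii) near operations never die.

A call of positive level runs in rounds. For an operation $w$ that is alive at the start of round $e$, let
\[
A(w)=\{u\in X:u\preceq w\},\qquad D_e(w)=\{v\in X:v\succeq w,\ v\text{ is alive at that time}\}.
\]
Both sets contain $w$. The \emph{band} of $w$ is
\[
\beta_e(w)=\left\lfloor16L^2\ln\frac{|A(w)|}{|D_e(w)|}\right\rfloor .
\]
Bands are nondecreasing in $e$ and along $\prec$, and they take at most $L^3/2$ values.

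\medskip\noindent
\textbf{Algorithm} $\run(0,X)$. Repeat the following for $H_0$ steps. Execute the real operations of $X$ whose predecessors were finished before this step, adding them to the step one at a time. Then finish void operations of $X$ for as long as one has all its predecessors finished. Quit as soon as the call becomes heavy.

\medskip\noindent
\textbf{Algorithm} $\run(s,X)$, for $s\ge1$. Perform $b'$ rounds of $\ell_{s-1}+(L+2)R_s$ steps each. Round $e$ is as follows.
\begin{enumerate}
\item Form a graph on the alive unfinished operations of $X$. Join two of them if they are comparable and have the same band.
\item While some vertex is unassigned, take the first such vertex and draw an integer radius $\varrho\ge0$ with $\Pr(\varrho\ge t)=(1-\frac1{2L})^t$. The unassigned vertices within distance $\varrho$ of it, measured in the whole graph, form a \emph{cluster}.
\item For each cluster $Y$, let $X_Y$ consist of the $v\in Y$ whose unfinished predecessors all lie in $Y$. If $X_Y\ne\emptyset$, draw $h\in\{0,\dots,L\}$ with probability proportional to $2^h$. Wait $hR_s$ steps and start the \emph{child} $\run(s-1,X_Y)$. The children run in parallel, with independent coins.
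\end{enumerate}
\emph{Halting rule:} if the call becomes heavy in step $\tau$, then it and all calls below it are halted after step $\tau+2R_s$.

\medskip
The sets $X_Y$ are disjoint and closed under unfinished predecessors, so the children do not interact. The last $2R_s$ steps of a round are idle. A heavy call is therefore halted within the round in which it became heavy.

\subsection{Progress and load}\label{sec:analysis}

We analyze every call as though no call above it ever halted it. Its actual run is a prefix of this one. Calls of the same level with the same sequence of round numbers above them have disjoint sets, and $(b')^k\le2T$. So there are $n^{O(1)}$ calls and rounds, and we may take union bounds over them.

Say that a vertex is \emph{cut} in a round if its closed neighborhood does not lie in one cluster. This neighborhood has diameter at most $2$. By memorylessness, the first ball that reaches it contains all of it with probability at least $(1-\frac1{2L})^2$. So a vertex is cut with probability at most $1/L$, whatever happened earlier. Also $\Pr(\varrho\ge2L^2)\le e^{-L}$. By Proposition~\ref{pro:chernoff}, the following hold with high probability, and we assume them in the next two lemmas.
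\begin{enumerate}
\item[(E1)] Every radius is less than $2L^2$.
\item[(E2)] In every call, for every operation $z$ and interval $I$ of rounds, $z$ is cut in at most $2|I|/L+L$ rounds of $I$.
\end{enumerate}

\begin{lemma}\label{lem:halve}
If a child $\run(s-1,X_Y)$ of round $e$ becomes heavy, then for every $w\in X_Y$ at least half of $D_e(w)$ is dead after that round.
\end{lemma}

\begin{proof}
Let $\mu_w$ be the uniform distribution on $A(w)\times D_e(w)$. If $w_1\prec w_2$ are adjacent, then $A(w_1)\subseteq A(w_2)$ and $D_e(w_2)\subseteq D_e(w_1)$. The total variation distance between $\mu_{w_1}$ and $\mu_{w_2}$ is thus at most
\[
\Bigl(1-\frac{|A(w_1)|}{|A(w_2)|}\Bigr)+\Bigl(1-\frac{|D_e(w_2)|}{|D_e(w_1)|}\Bigr)\le\ln\frac{|A(w_2)|}{|D_e(w_2)|}-\ln\frac{|A(w_1)|}{|D_e(w_1)|}<\frac1{16L^2}.
\]
By (E1), the distance between $\mu_w$ and $\mu_{w'}$ is at most $1/4$ for all $w,w'\in Y$.

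Every pair $(u,v)$ in the support of $\mu_{w'}$ has $w'\in[u,v]$. So if $(u,v)$ is drawn from $\mu_w$, each $w'\in Y$ lies outside $[u,v]$ with probability at most $1/4$. The child has put load more than $\Lambda_{s-1}=4H_s$ on some machine. By Markov's inequality, with probability at least $1/2$ the interval $[u,v]$ contains at least half of this load. In that case $v$ is dead.
\end{proof}

\begin{lemma}\label{lem:progress}
A call that is not heavy finishes all its near operations.
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=0$, let $\delta(v)=\max\{C(v)-C(u):u\in X,\ u\preceq v\}$. A predecessor $u\in X$ of $v$ has $\delta(u)\le\delta(v)$, and $\delta(u)\le\delta(v)-1$ if $v$ is real. By induction along the order, $v$ is finished by step $1+\lfloor\delta(v)\rfloor$. For near $v$ this is at most $H_0$.

Let $s\ge1$. The call is not heavy, so it performs all its rounds and halts no child. Suppose that a near operation $v$ is unfinished at the end. We construct $w_0\preceq w_1\preceq\dots\preceq w_{b'}=v$ in $X$, backwards, with $w_e$ unfinished after round $e$. All of them stay alive, because $v$ does. Given $w_e$, apply the first case that fits round $e$.
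\begin{enumerate}
\item[(a)] Some $u\prec w_e$ is unfinished at the start of the round and has $\beta_e(u)<\beta_e(w_e)$. Set $w_{e-1}=u$.
\item[(b)] The operation $w_e$ belongs to no child. Set $w_{e-1}=w_e$.
\item[(c)] It belongs to a heavy child. Set $w_{e-1}=w_e$.
\item[(d)] It belongs to a child that is not heavy. By induction it is not near in that child, so the child contains some $u\preceq w_e$ with $C(w_e)-C(u)\ge H_{s-1}$. Set $w_{e-1}=u$.
\end{enumerate}
Let $\beta_{b'+1}$ denote the bands after the last round. The sequence
\[
\beta_1(w_0)\le\beta_1(w_1)\le\beta_2(w_1)\le\beta_2(w_2)\le\dots\le\beta_{b'}(w_{b'})\le\beta_{b'+1}(w_{b'})
\]
has a strict increase for each round of type (a). By Lemma~\ref{lem:halve}, it also has one for each round of type (c). So these two types account for at most $L^3/2$ rounds.

To count type (b), split the rounds into at most $L^3/2$ intervals on which $\beta_e(w_e)$ is constant. Let $I$ be one of them, let $e^*$ be its last round, and let $z=w_{e^*}$. For $e\in I$, the operation $z$ is a vertex of the graph of round $e$, and
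\[
\beta_e(w_e)\le\beta_e(z)\le\beta_{e^*}(z)=\beta_e(w_e).
\]
If round $e$ has type (b), then $w_e$ and its unfinished predecessors all have this band, since case (a) did not apply. They therefore lie in the closed neighborhood of $z$. They do not lie in one cluster, so $z$ is cut. By (E2), type (b) accounts for at most $2b'/L+L^4/2$ rounds in total.

Types (a), (b) and (c) together account for at most $4L^4$ rounds, so at least $b$ rounds have type (d). Hence $C(v)-C(w_0)\ge bH_{s-1}=H_s$, contradicting the nearness of $v$.
\end{proof}

In the top call every operation is near, and the load is at most $T<\Lambda_k$. So with high probability the pseudo-schedule finishes all operations within $\ell_k\le4T$ steps.

A heavy call runs on for $2R_s$ steps. The staggered starts limit the load that it can add in this time.

\begin{lemma}\label{lem:load}
With high probability, every call of level $s$ has load at most $34\Lambda_s$.
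\end{lemma}

\begin{proof}
At level $0$ the load is at most $\Lambda_0+1$. Let $s\ge1$, and fix a round and a machine. Condition on the earlier rounds, the clusters, and the runs of the children, but not on their waiting times. By induction we may assume that each child has load at most $W=34\Lambda_{s-1}$.

Let $Y(q)$ be the load that the children put on the machine in the first $qR_s$ steps of the round, ignoring the halting rule of the present call. It is a sum of independent terms in $[0,W]$. Let $\mu(q)$ be its mean. Each value $h\ge1$ is twice as likely as $h-1$, and $h=0$ has probability at most $2^{-L}$. Hence
\[
\mu(q+1)\le2\mu(q)+\nu2^{-L}W\le2\mu(q)+W.
\]
By Proposition~\ref{pro:chernoff}, with high probability we have for all $q$
\[
Y(q+3)\le2\bigl(8\mu(q)+7W\bigr)+WL\le32Y(q)+34WL\le32Y(q)+\Lambda_s .
\]
Suppose that the call becomes heavy in this round, in a step that lies in $(qR_s,(q+1)R_s]$. On every machine, both $Y(q)$ and the load of the earlier rounds are at most $\Lambda_s$. Nothing is executed after step $(q+3)R_s$. The total load is therefore at most $34\Lambda_s$.
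\end{proof}

\subsection{Converting the pseudo-schedule to a schedule}\label{sec:delay}

We delay the calls at every level at random. Applying the usual delay argument once per level would multiply the losses. The next lemma treats all levels together.

\begin{lemma}\label{lem:delay}
Consider a rooted tree of height at most $L$, whose leaves have integer times and weights in $[0,1]$. Let $a(Q)$ be the total weight of the leaves under node $Q$, and let $\Delta\ge1$. Each internal node $Q$ has a positive integer $R_Q\ge a(Q)/\Delta$, and each of its children draws an independent uniform delay from $\{0,\dots,R_Q-1\}$. Postpone every leaf by the sum of the delays on its path to the root. With probability at least $1-a(\mathrm{root})e^{-L}$, the weight at every time is at most $6\Delta L^2$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(6\Delta L)$. Let $Z_Q(t)$ be the weight at time $t$ of the leaves under $Q$, counting only the delays strictly below $Q$. Put $\Psi_Q=\sum_t(\E e^{\lambda Z_Q(t)}-1)$. We claim that a node of height $h$ satisfies
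\[
\Psi_Q\le2\lambda(1+1/L)^ha(Q)\le6\lambda a(Q).
\]
This is clear for a leaf. For a child $P$ of $Q$ with delay $U$, let $u_P(t)=\E e^{\lambda Z_P(t-U)}-1$. Then $\sum_tu_P(t)=\Psi_P$ and $u_P(t)\le\Psi_P/R_Q$. By induction, $u(t)=\sum_Pu_P(t)\le6\lambda\Delta=1/L$. The children are independent, so
\[
\E e^{\lambda Z_Q(t)}-1\le e^{u(t)}-1\le(1+1/L)u(t).
\]
Summing over $t$ proves the claim. By Markov's inequality, some time has weight at least $L/\lambda$ with probability at most $\Psi_{\mathrm{root}}/(e^L-1)\le a(\mathrm{root})e^{-L}$.
\end{proof}

\begin{theorem}\label{thm:script}
For every known dag, and all scripts and trial outcomes that are fixed independently of the scheduler's coins, a randomized online schedule completes all jobs in expected time $O(L^{14})\|y\|$.
\end{theorem}

\begin{proof}
In each phase, give every child of a level-$s$ call an independent uniform delay in $\{0,\dots,R_s-1\}$. The delay shifts the child and everything below it. We refer to the steps of the undelayed pseudo-schedule as \emph{nominal}, and we apply all rules, including halting, in nominal time.

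\smallskip\noindent\textbf{The delayed run is online.}
Relative to a call of level $s$, everything below it is shifted by at least $0$ and by less than $R_1+\dots+R_s\le2R_s$. The idle end of each round absorbs this shift. So the outcome of a round is known before the next one starts. Whether the call has been halted before nominal step $t$ depends only on its nominal steps before $t-2R_s$. These have all taken place by the time any call below it reaches nominal step $t$. By induction on time, every decision can be made when it is needed, and it agrees with the undelayed run.

Precedence is also respected. Two comparable operations are finished either by the same call of level $0$, or in different rounds of the lowest call that finishes both.

\smallskip\noindent\textbf{The load of a step is small.}
The undelayed run is independent of the delays, so we may condition on it. Apply Lemma~\ref{lem:delay} to each machine. The internal nodes are the calls, the leaves are the executed operations, and $R_Q=1$ at level $0$. By Lemma~\ref{lem:load}, a call of level $s\ge1$ has load at most $34\Lambda_s=136L^{12}R_s$. A call of level $0$ has load at most $34\Lambda_0\le136L^{12}$. Thus, with high probability, every step of the delayed run has load at most $\kappa=816L^{14}$. We abandon the phase if the next step would violate this bound.

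\smallskip\noindent\textbf{Each step is simulated feasibly.}
A step contains at most $g\kappa$ trials on each machine and at most $gc_j$ trials of job $j$. In each actual time step, perform a maximal feasible set of the pending trials, skipping those of completed jobs. A trial waits only while its machine is busy or its job occupies $c_j$ machines. So $2g\kappa$ time steps suffice.

\smallskip
Every phase thus lasts at most $4T\cdot2g\kappa\le40\kappa T_0$ time steps. If $T_0\ge\|y\|$, it completes all jobs with probability at least $3/4$, whatever happened in earlier phases. Since the guesses double, the expected makespan is $O(\kappa\|y\|)$.
\end{proof}

\section{Jobs with a choice of machines}

We now return to the general problem. We first construct the scripts from one sample (\S\ref{sec:main}), and then show that the sample and the independence are both needed (\S\ref{sec:lower}).

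\subsection{Independent types and one sample}\label{sec:main}

The script of a job is a sequence of batches, aimed at sizes that double. We begin with the rounding of one batch.

Given a column $x_j\in K_j(p_j,\rho)$, round each number $4Lx_{ij}$, $i\in M$, to an adjacent integer $y_{ij}$, independently and preserving its mean. Let
\[
y_{0j}=\max\Bigl\{\max_{i\in M}y_{ij},\ \Bigl\lceil\frac1{c_j}\sum_{i\in M}y_{ij}\Bigr\rceil\Bigr\}.
\]
List $y_{ij}$ trials for each machine $i$ in turn, and deal them cyclically into $y_{0j}$ teams. No team receives a machine twice or more than $c_j$ machines. These teams form the \emph{batch} of $x_j$, and $y_j$ is its usage.

\begin{lemma}\label{lem:round}
(i) If $\rho\ge r_j$, the batch yields progress at least $r_j$ with probability at least $1-e^{-L}$.

(ii) Let $x$ be an allocation in which each column is zero or lies in a set $K_j(p_j,\rho_j)$. If $y$ is the usage of the batches of its nonzero columns, then $\E\|y\|\le11L\|x\|$.
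\end{lemma}

\begin{proof}
The progress is a sum of independent variables in $[0,1]$ with mean at least $4Lr_j$. Since $2Lr_j-L\ge r_j$, part (i) follows from Proposition~\ref{pro:chernoff}.

For (ii), the same proposition shows that with high probability
\[
\sum_{u\prec w\preceq v}y_{iw}\le8L\sum_{u\prec w\preceq v}x_{iw}+L\qquad\text{and}\qquad\sum_{i\in M}y_{ij}\le8L\sum_{i\in M}x_{ij}+L
\]
for all $u\prec v$, $i\in M$ and $j$. The second inequality, with $y_{ij}\le4Lx_{0j}+1$, gives $y_{0j}\le10Lx_{0j}$ in every nonzero column. Let $C$ be an optimal clock for $x$. If some $w$ with $u\prec w\preceq v$ has a nonzero column, then $C_v-C_u\ge x_{0w}\ge1$. If none does, the sum of the $y_{iw}$ is zero. It follows that $10L\cdot C$ is a clock for $y$.

In every outcome, the entries of a nonzero column $y_j$ are at most $4Lx_{0j}+m+1$. So $\|y\|\le n(4L+m+1)\|x\|$ always holds, and the failure event contributes at most $L\|x\|$ to the expectation.
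\end{proof}

Define the \emph{class} of job $j$ to be $a_j=\lceil\log_2(r_j/p_j^*)\rceil\ge0$. For $a=0,1,2,\dots$, define a tuple $K^a(\theta)$ of requests by
\[
K_j^a(\theta)=\begin{cases}K_j(p_j,2^ap_j^*)&\text{if }a\le a_j,\\ \{0\}&\text{otherwise.}\end{cases}
\]
From here on, $f$ and \textsc{Insert} refer to the interval norm, with $d=m+1$.

\begin{lemma}\label{lem:classes}
For every $\theta$, we have $\sum_{a\ge0}f(K^a(\theta))=O(L)\cdot\opt(\theta)$.
\end{lemma}

\begin{proof}
If $a\le a_j$ then $2^ap_j^*\le2r_j$. Doubling the allocation of Lemma~\ref{lem:lp} and deleting the unneeded columns gives $f(K^a(\theta))\le2\opt(\theta)$. Giving each job $2^a$ steps on its best machine shows that $f(K^a(\theta))\le n2^a$. Finally, $2^{a_j}\le2m\opt(\theta)$ by Lemma~\ref{lem:lp}, so the terms with $2^a>2m\opt(\theta)$ vanish. The terms with $2^a\le\opt(\theta)/n$ sum to at most $2\opt(\theta)$, and only $O(L)$ other terms remain.
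\end{proof}

\noindent
\textbf{Algorithm} \textsc{One-Sample}.\quad\textbf{Input:} the dag, the limits $c_j$, and the sample $\theta'$.
\begin{enumerate}
\item When $p_j$ is revealed, define $\hat x_j^a$ for each $a\ge0$ to be the output of \textsc{Insert} on the tuple $K^a(\theta')$, the index $j$, and the request $K_j(p_j,2^ap_j^*)$. Use the average of $(nd)^2$ draws.
\item Let the script of $j$ be the concatenation of the batches of $\hat x_j^0,\hat x_j^1,\dots$. Compute each batch when it is first needed.
\item Run the schedule of Theorem~\ref{thm:script} on these scripts.
\end{enumerate}
The algorithm never uses $r_j$ or $a_j$ for the actual jobs.

\begin{theorem}\label{thm:main}
Let the dag be arbitrary and known, and let the types $\theta_j$ be independent, with arbitrary distributions. Then \textsc{One-Sample} is a randomized online schedule with one sample, and its expected makespan is
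\[
O(\log^{18}(n+m))\cdot\E[\opt(\theta)].
\]
The expectation is over the types, the sample, the trials and the algorithm's coins. Its first $t$ steps take time $t$ times a polynomial in $\log t$ and the length of the data received.
\end{theorem}

\begin{proof}
The scripts depend only on $\theta$, $\theta'$ and the coins of Steps 1 and 2. Each trial in a script is performed at most once, so its outcome may be drawn in advance. Conditioned on all of these, Theorem~\ref{thm:script} applies. It remains to show that the usage $y$ of the needed teams satisfies $\E\|y\|=O(L^4)\,\E[\opt(\theta)]$.

Let $x^a$ have column $\hat x_j^a$ if $a\le a_j$, and a zero column otherwise. Since \textsc{Insert} outputs zero on the request $\{0\}$, this is exactly the matrix of Theorem~\ref{thm:sample} for $K=K^a(\theta)$ and $K'=K^a(\theta')$. The requests $K_j^a(\theta)$ are independent across $j$, so
\[
\E\|x^a\|=O(L^2)\,\E f(K^a(\theta)).
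\]
By Lemmas~\ref{lem:round}(ii) and~\ref{lem:classes}, the total usage of the batches with $a\le a_j$ has expected norm at most
\[
11L\sum_{a\ge0}\E\|x^a\|=O(L^4)\,\E[\opt(\theta)].
\]

We next bound the later batches. Condition on $\theta$ and on all the columns $\hat x_j^a$. Every tuple that \textsc{Insert} solves for class $a$ has value at most $n2^a$. So the entries of $\hat x_j^a$ are at most $n2^a$, and the usage of its batch has norm at most $6Lnm2^a$. For $h\ge1$, job $j$ needs batch $a_j+h$ only if each of the batches $a_j,\dots,a_j+h-1$ yields progress less than $r_j$. By Lemma~\ref{lem:round}(i), this has probability at most $e^{-Lh}$. Since $2^{a_j}\le2m\opt(\theta)$, the expected norm of these batches is at most
\[
n\cdot6Lnm\cdot2m\opt(\theta)\sum_{h\ge1}(2e^{-L})^h\le\opt(\theta).
\]
This proves the bound on the makespan.

As for the running time, one step of the pseudo-schedule reads at most $g$ teams per job, does polynomial work besides, and is allotted $2g\kappa$ time steps. Each batch requires polynomially many linear programs. Batch $a$ has at least $\lfloor2^a/m\rfloor$ teams, so only classes $a=O(\log(2mt))$ are reached in the first $t$ steps.
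\end{proof}

\subsection{Correlated types, or no sample}\label{sec:lower}

The lower bound holds in the \suu\ model itself, with $r_j=1$, $c_j=m$, and progress in $\{0,1\}$.

\begin{theorem}\label{thm:lower}
There is an $\varepsilon>0$ such that the following holds for infinitely many $n$. There are a series-parallel dag on $n$ jobs, $m=n+1$ machines, and a joint distribution of types for which every online schedule has expected makespan at least $n^\varepsilon\,\E[\opt(\theta)]$, even if it knows the distribution. Consequently, every online schedule without a sample has ratio at least $n^\varepsilon$ on some fixed $\theta$.
\end{theorem}

\begin{proof}
Let $q=100$ and $W=q^q$. The dag $G_0$ is a single job. The dag $G_k$ consists of $W$ parallel \emph{strands}. Each strand is a series composition of $q$ copies of $G_{k-1}$, in positions $0,\dots,q-1$. Thus $n=(qW)^k$. A job $j$ lies in one strand at each of $k$ depths, in positions $t_1,\dots,t_k$. Its \emph{price} is $\pi_j=\prod_lq^{t_l-q}$.

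Every strand at every depth tosses $q$ independent coins, each showing heads with probability $1/q$. Job $j$ is \emph{hard} if, at each depth $l$, the first $t_l$ coins of its strand show heads. There is one shared machine, on which $j$ succeeds with probability $1/(n\pi_j)\le1$. Each job also has a private machine, on which it succeeds with probability $1/n$ if it is hard and $1$ otherwise. All other probabilities are zero.

\smallskip\noindent\textbf{The optimum.}
A hard job \emph{continues} at depth $l$ if coin $t_l+1$ of its strand shows heads. Call it \emph{urgent} if it continues at $k/2$ or more depths. Run the urgent jobs on the shared machine and all others on their private machines, with no unnecessary idling. For each outcome of the coins, this schedule bounds $\opt(\theta)$ from above.

For each of the $q^k$ tuples of positions, the hard jobs have expected total price $W^k\prod_lq^{-t_l}q^{t_l-q}=1$. A hard job is urgent with probability at most $2^kq^{-k/2}$. So the shared machine is busy for at most $n(2\sqrt q)^k$ steps in expectation.

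Within any copy of $G_l$, a chain meets only one strand. In a given strand, all hard jobs that do not continue at its depth have the same position. Hence a chain contains at most $q^{|I|}$ hard jobs that continue exactly at the depths in a set $I$. It therefore contains at most $(2\sqrt q)^k$ hard jobs that are not urgent. The longest time that any job spends on its private machine has expectation $O(n\log n)$, and the jobs that are not hard take one step each. The makespan is at most the busy time of the shared machine plus the private time along one chain. Thus
\[
\E[\opt(\theta)]=O(n\log n)\,(2\sqrt q)^k .
\]

\smallskip\noindent\textbf{An online schedule.}
Call a strand \emph{full} if all its coins show heads. Let $\Gamma$ be the set of jobs whose strand, at every depth, is the only full one among its $W$ parallel strands. Then $\Gamma$ is a chain of hard jobs. Exactly one of $W$ strands is full with probability $(1-1/W)^{W-1}\ge1/e$, so $\E|\Gamma|\ge(q/e)^k$.

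Consider a schedule with finite expected makespan. Let $U_j$ and $V_j$ be its numbers of trials of $j$ on the shared and private machines. The makespan is at least $\sum_jU_j$ and at least $\sum_{j\in\Gamma}V_j$. Call coins $t_l+1,\dots,q$ of the strands containing $j$ its \emph{later} coins. They affect only the types of successors of $j$, so they have no influence on $U_j$ and $V_j$. Condition on all other coins, and let $\gamma_j$ be the conditional probability that $j\in\Gamma$. Then $\gamma_j\le\pi_j$, and $\gamma_j=0$ unless $j$ is hard. For hard $j$, the conditional expectation of $U_j/(n\pi_j)+V_j/n$ is at least $1$, as in Lemma~\ref{lem:lp}. Therefore
\[
\E\bigl[U_j+\mathbf 1[j\in\Gamma]V_j\bigr]=\E[U_j+\gamma_jV_j]\ge\E\bigl[\gamma_j(U_j/\pi_j+V_j)\bigr]\ge n\,\E\gamma_j .
\]
Summing over $j$ shows that the expected makespan is at least $\frac n2(q/e)^k$.

\smallskip
The ratio is $\Omega((5/e)^k/\log n)=n^{\Omega(1)}$. The last assertion follows by averaging over $\theta$.
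\end{proof}

A fixed $\theta$ is a product distribution. So, for independent types, the best ratio drops from polynomial to polylogarithmic with the first sample.

\section{Open problems}

We have shown that, for a known dag and independent job types, one sample per job gives a polylogarithmic ratio against a schedule that knows all the types. The exponent $18$ is unlikely to be tight. Most of it comes from the ratio $b=L^5$ between consecutive levels of the recursion. We also do not know whether the square in Theorem~\ref{thm:sample} is necessary. Our schedules rely on preemption, and it would be interesting to know what can be achieved when a preempted job loses its progress. Finally, Theorem~\ref{thm:lower} uses correlations that extend over large parts of the dag. It remains open how much dependence between the types can be tolerated.

\end{document}
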